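# Multiple Source Domain Adaptation without Knowing the Best Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

With $k$ labeled source domains of $m$ instances each and an unlabeled target, the generalization bound of Zhao et al. (2017) is governed by the worst source. Later bounds use a mixture of sources, but they either fix its weights in advance or pay for selecting them. We determine the price of not knowing the weights. We give a data-dependent bound on the target risk that has the same joint error $\lambda$ as the worst-case bound and competes with all mixtures at once. For a class of VC dimension $d$ and a mixture of effectively $s$ sources, its source remainder is of order

$$\sqrt{\frac d{sm}}+\frac1{\sqrt m}\min\left\{\sqrt{\log\frac ks},\ \frac{\log^2(ek/s)}{J^{3/2}}\right\},\qquad J=\min\left\{m,\ \log\Big(e+\frac{k}{d\log (em)}\Big)\right\}.$$

When an unknown constant fraction of the sources is relevant, this falls to order $m^{-2}$ as $k$ grows. In contrast, we show that the usual weighted bound, made uniform over the weights, cannot go below order $m^{-1/2}$. For $s\le k/2$ we prove a lower bound for all data-dependent bounds. It matches up to constants unless $d<k<d\log^2(em)$, where the gap is $O((\log\log m)^{3/2})$. The construction also gives a learning rule that needs no target data.

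## 1 Introduction

Labeled data are often collected in small batches from many origins, such as users, hospitals or cameras. Only some of these resemble the domain where a classifier will be used, and the learner is rarely told which. Zhao et al. (2017) gave a generalization bound for this setting that needs no rule for combining the sources. It charges the largest source risk, the largest divergence from the target, and the estimation error of a single source. Weighted bounds (Ben-David et al., 2010; Zhao et al., 2018; Wen et al., 2020) improve all three terms once suitable weights are supplied. Finding the weights is a statistical problem of its own, because $m$ instances describe a source only to accuracy $m^{-1/2}$.

In this paper we show that one can compete with the best weights at a much finer accuracy. We estimate the worst source risk of each hypothesis from below, by a statistic that nearly dominates the risk under every sufficiently spread mixture. No mixture has to be identified. Comparing this statistic with disagreements on the unlabeled target gives a bound that implies the theorem of Zhao et al. (2017) and adapts to the best mixture. Technically, the statistic inverts a test based on Chebyshev polynomials, an idea we take from the work of Carpentier et al. (2021) on Gaussian means. We build a bounded version from blocks of each source sample, which can be controlled over a whole VC class.

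We then prove lower bounds for each term of the remainder, and show that uniform weighted bounds cannot attain it. The results concern statistical rates. Our constants are large, and we make no claim of computational efficiency.

## 2 Preliminary

**Notations.** A domain consists of a distribution $\mathcal D$ on $\mathcal X$ and a labeling function $f:\mathcal X\to[0,1]$. The label of $x$ equals $1$ with probability $f(x)$ and $0$ otherwise. We observe $m$ i.i.d. labeled instances from each of the sources $S_1,\dots,S_k$ and $n$ i.i.d. unlabeled instances from the target $T$, all independently. The class $\mathcal H$ consists of functions $\mathcal X\to\{0,1\}$, has VC dimension at most $d$ with $d\ge1$, and satisfies the usual measurability conditions.

The risk $\mathbb E|h(x)-f(x)|$ is written $\varepsilon_i(h)$ on $S_i$ and $\varepsilon_T(h)$ on $T$. The probability that $h$ and $g$ disagree on the target is $\varepsilon_T(h,g)$. Hats denote empirical versions. For $\alpha$ in the probability simplex $\Delta_k$, put

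$$\mathcal D_\alpha=\sum_i\alpha_i\mathcal D_{S_i},\qquad \varepsilon_\alpha=\sum_i\alpha_i\varepsilon_i,\qquad s(\alpha)=\|\alpha\|_2^{-2}\in[1,k].$$

Thus $s(\alpha)=s$ when $\alpha$ is uniform on $s$ sources. The joint errors are

$$\lambda=\inf_{h\in\mathcal H}\Big\{\varepsilon_T(h)+\max_i\varepsilon_i(h)\Big\},\qquad \lambda_\alpha=\inf_{h\in\mathcal H}\{\varepsilon_T(h)+\varepsilon_\alpha(h)\}\le\lambda .$$

For $\delta\in(0,1)$, let $d_\delta=d+\log(1/\delta)$ and $\bar d=d\log(em)+\log(1/\delta)$. Logarithms are natural. The letters $C,c$ and the symbols $\lesssim,\gtrsim$ involve universal constants only.

**Definition 2.1** (Ben-David et al., 2010).
$$d_{\mathcal H\Delta\mathcal H}(\mathcal D,\mathcal D')=2\sup_{h,g\in\mathcal H}\big|\Pr\nolimits_{\mathcal D}(h\ne g)-\Pr\nolimits_{\mathcal D'}(h\ne g)\big|.$$

The result we improve is the following.

**Theorem 2.1** (Zhao et al., 2017, Thm. 3.4). *Let $n=m$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

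$$\varepsilon_T(h)\le\max_i\widehat\varepsilon_i(h)+\frac12\max_i d_{\mathcal H\Delta\mathcal H}(\widehat{\mathcal D}_T,\widehat{\mathcal D}_{S_i})+\lambda+O\left(\sqrt{\frac{d\log(em/d)+\log(k/\delta)}m}\right).$$

## 3 A Generalization Bound that Adapts to the Best Mixture

We begin with a population inequality, continue with two concentration results, and combine them into the main theorem. Proofs are in the appendix.

**Theorem 3.1.** *Suppose $R:\mathcal H\to\mathbb R$ and $\eta:\Delta_k\to\mathbb R$ satisfy $\varepsilon_\alpha(g)-\eta(\alpha)\le R(g)\le\max_i\varepsilon_i(g)$ for all $g$ and $\alpha$. Then, for all $h$ and $\alpha$,*

$$\varepsilon_T(h)-\lambda\ \le\ \sup_{g\in\mathcal H}\{\varepsilon_T(h,g)-R(g)\}\ \le\ \varepsilon_\alpha(h)+\tfrac12d_{\mathcal H\Delta\mathcal H}(\mathcal D_T,\mathcal D_\alpha)+\eta(\alpha).$$

**Remark.** The middle expression contains no weights. It is large only if some $g$ looks accurate on the sources and yet disagrees with $h$ on the target. Our task is to compute from the data an $R$ with the smallest possible $\eta$.

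A first candidate comes from weighted averages. For a sufficiently large universal constant $C_0$, define

$$w(\alpha)=C_0\left(\sqrt{\frac{d_\delta}{s(\alpha)m}}+\sqrt{\frac{\log(k/s(\alpha))}{m}}\right).$$

**Theorem 3.2.** *With probability at least $1-\delta/3$, we have $|\widehat\varepsilon_\alpha(h)-\varepsilon_\alpha(h)|\le w(\alpha)$ for all $h\in\mathcal H$ and $\alpha\in\Delta_k$.*

At $s(\alpha)=k/2$ this error is at least of order $m^{-1/2}$, however many sources there are. A nonlinear statistic does better.

**Definition 3.1.** For $s\in[1,k]$ and $j\ge1$, the *selection cost* is

$$\rho_j(s)=\frac1{\sqrt m}\min\left\{\sqrt{\log\frac ks},\ \frac{\log^2(ek/s)}{j^{3/2}}\right\}.$$

Set $J=\min\{m,\log(e+k/\bar d)\}$ and $r(s)=\sqrt{d_\delta/(sm)}+\rho_J(s)$. The function $r$ is nonincreasing.

**Theorem 3.3.** *Let $\widehat R$ be computed from the source samples by Algorithm 1 in Section 4. With probability at least $1-2\delta/3$, for all $h\in\mathcal H$ and $\alpha\in\Delta_k$,*

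$$\varepsilon_\alpha(h)-C\,r(s(\alpha))\le\widehat R(h)\le\max_i\varepsilon_i(h).$$

Our bound is the empirical form of the middle expression in Theorem 3.1:

$$\widehat B(h)=\sup_{g\in\mathcal H}\{\widehat\varepsilon_T(h,g)-\widehat R(g)\}+C_0\sqrt{d_\delta/n}.$$

**Theorem 3.4 (Main theorem).** *With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies both*

$$\varepsilon_T(h)\le\widehat B(h)+\lambda \tag{1}$$

*and*

$$\widehat B(h)\le\inf_{\alpha\in\Delta_k}\Big\{\varepsilon_\alpha(h)+\tfrac12d_{\mathcal H\Delta\mathcal H}(\mathcal D_T,\mathcal D_\alpha)+C\,r(s(\alpha))\Big\}+C\sqrt{\frac{d_\delta}n}. \tag{2}$$

Using only the vertices of the simplex already recovers Theorem 2.1, with the best source in place of the worst.

**Corollary 3.1.** *If $n=m$, then with probability at least $1-2\delta$, every $h$ satisfies (1) and*

$$\widehat B(h)\le\min_i\Big\{\widehat\varepsilon_i(h)+\tfrac12d_{\mathcal H\Delta\mathcal H}(\widehat{\mathcal D}_T,\widehat{\mathcal D}_{S_i})\Big\}+C\sqrt{\frac{d+\log(k/\delta)}m}.$$

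**Remark.** As in Theorem 2.1, the only unobservable term on the right of (1) is $\lambda$. In (2), the terms $\sqrt{d_\delta/n}$ and $\sqrt{d_\delta/(sm)}$ are the usual estimation errors for known weights, and $\rho_J$ pays for not knowing them. When $k\ge\max\{2,\bar d^{\,2}\}$, it behaves as follows.

| Effective number of sources | Order of $\rho_J(s)$ |
|---|---|
| $s=1$ | $\sqrt{\log k/m}$ |
| $s=k/2$, with $\log k\le m$ | $m^{-1/2}(\log k)^{-3/2}$ |
| $s=k/2$, with $\log k\ge m$ | $m^{-2}$ |
| $s=k$ | $0$ |

The middle rows also hold for any smaller fixed fraction $s/k$. To see these gains in (2), the unlabeled target sample must be large. The learning guarantee in Section 4 has no such requirement.

**Comparison with Existing Bounds.** For weights fixed in advance, known bounds have a source estimation error of order $\sqrt{d/(sm)}$ up to logarithms (Blitzer et al., 2008; Ben-David et al., 2010; Wen et al., 2020). Mohri et al. (2019) obtain uniformity over weights through a cover. For the full simplex this adds a term of order $\sqrt{k/(sm)}$ up to logarithms. Theorem 3.2 reduces $k/s$ to $\log(k/s)$ by a standard net argument, and is only an ingredient here. The main gain is the step to $\rho_J$. Proposition 5.1 shows that no better uniform analysis of the usual weighted bound could achieve it.

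Fixed-weight bounds can use $\lambda_\alpha\le\lambda$, so (1) need not improve on them when good weights are known. Corollary 4.1 below retains $\lambda_\alpha$. Mansour et al. (2021) compete with the best mixture at a cost $\widetilde O(\sqrt{k/m_0})$, but they use $m_0$ labeled target instances and a label-dependent discrepancy. Their result and ours are incomparable.

## 4 Multisource Domain Adaptation with Chebyshev Tests

We construct $\widehat R(h)$ by testing, for each level $t$, whether all source risks of $h$ are at most $t$. The Chebyshev polynomial $T_q$ suits this purpose because it is bounded by $1$ on $[-1,1]$ and starts to grow rapidly within distance $q^{-2}$ of that interval. We divide each sample into $q$ blocks and use one block for each linear factor of $T_q$. A block measures risk on the scale $\sqrt{q/m}$, so the test resolves differences of order $q^{-2}\sqrt{q/m}$.

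Let $\phi(z)=1/(1+e^{-z})$. For a block size $b$, define the known function

$$u_t(p)=\mathbb E\,\phi\Big(\frac{Y-bt}{\sqrt b}\Big),\qquad Y\sim\mathrm{Bin}(b,p).$$

**Algorithm 1: Computing $\widehat R(h)$**

1. Set $R_{\rm lin}(h)=\max_{\alpha\in\Delta_k}\{\widehat\varepsilon_\alpha(h)-w(\alpha)\}$.
2. Set $q=\min\{m,\lfloor\frac1{20}\log(k/\bar d)\rfloor\}$. If $q<1$, return $R_{\rm lin}(h)$.
3. Set $b=\lfloor m/q\rfloor$ and split the first $qb$ instances of each source into $q$ consecutive blocks. Let $\widehat\varepsilon_{ij}(h)$ be the empirical risk on block $j$ of source $i$.
4. For $t\in\{0,m^{-2},2m^{-2},\dots,1\}$, compute
$$G_i(h,t)=2^{2q-1}\prod_{j=1}^q\left(\frac{\phi\big(\sqrt b\,(\widehat\varepsilon_{ij}(h)-t)\big)}{u_t(t)}-\cos^2\frac{(2j-1)\pi}{4q}\right).$$
5. Let $\widehat t(h)$ be the smallest grid point with $\frac1k\sum_iG_i(h,t)\le2$, or $1$ if there is none.
6. Return $\max\{R_{\rm lin}(h),\ \widehat t(h)-m^{-2}\}$.

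The degree is limited by the sample size $m$, and by the need for an average of $k$ terms of size up to $20^q$ to concentrate over $\mathcal H$. These two limits give the two entries of $J$.

Since $\widehat R(h)$ depends only on the errors of $h$ on the source samples, it has a minimizer $\widehat h\in\mathcal H$.

**Corollary 4.1.** *With probability at least $1-\delta$, simultaneously for all target domains,*

$$\varepsilon_T(\widehat h)\le\inf_{h\in\mathcal H}\max_i\varepsilon_i(h)+\inf_{\alpha\in\Delta_k}\Big\{\lambda_\alpha+\tfrac12d_{\mathcal H\Delta\mathcal H}(\mathcal D_T,\mathcal D_\alpha)+C\,r(s(\alpha))\Big\}.$$

## 5 Lower Bounds

Call a possibly randomized statistic $B(h)$ *valid for $\mathcal H$* if $\Pr(\varepsilon_T(h)\le B(h)+\lambda)\ge0.9$ for every $h\in\mathcal H$ and all source and target domains. For $\delta=0.1$, our $\widehat B$ is valid. Put $J_*=\min\{m,\log(e+k/d)\}$.

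**Theorem 5.1.** *For all positive integers $d,k,m,n,s$ with $s\le k/2$, there are a class $\mathcal H$ of VC dimension at most $d$ and $h_0\in\mathcal H$ with the following property. For every valid $B$, there are domains and weights $\alpha$ with $s(\alpha)\ge s$ such that, with probability at least $3/4$,*

$$B(h_0)\ge\varepsilon_\alpha(h_0)+\tfrac12d_{\mathcal H\Delta\mathcal H}(\mathcal D_T,\mathcal D_\alpha)+c\min\left\{1,\ \sqrt{\frac dn}+\sqrt{\frac d{sm}}+\rho_{J_*}(s)\right\}.$$

**Remark.** Take $\delta=0.1$. If $k\ge d\log^2(em)$, then $k/\bar d\gtrsim\sqrt{k/d}$, so $J$ and $J_*$ have the same order. This also holds if $k\le d$. In both cases the whole remainder in (2), capped at $1$, is optimal up to constants for $s\le k/2$. In the remaining range the gap is at most a constant times $\log^{3/2}(e+\log^2(em))$.

The next result separates our bound from uniform weighted bounds.

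**Proposition 5.1.** *There is a class of two hypotheses for which the following holds for every $m$ and all sufficiently large $k,n$. Let $\psi$ be a deterministic nonincreasing function, which may depend on $k,m,n$. Suppose that for all domains, with probability at least $0.9$,*

$$\varepsilon_T(h)\le\widehat\varepsilon_\alpha(h)+\tfrac12d_{\mathcal H\Delta\mathcal H}(\widehat{\mathcal D}_T,\widehat{\mathcal D}_\alpha)+\lambda+\psi(s(\alpha))\quad\text{for all }h,\alpha.$$

*Then $\psi(k/3)\ge1/(4\sqrt m)$.*

In the same limit, $r(k/3)=O(m^{-2})$. Finally, the selection cost is also necessary when the goal is only to choose a hypothesis.

**Proposition 5.2.** *There is a class $\mathcal H$ of two hypotheses for which the following holds for all $m,n$, all $k$ above a universal constant, and all integers $1\le s\le k/2$. For every learner with output $\widetilde h\in\mathcal H$, there are domains and weights with $s(\alpha)\ge s$ and $d_{\mathcal H\Delta\mathcal H}(\mathcal D_T,\mathcal D_\alpha)=0$ such that, with probability at least $1/3$,*

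$$\varepsilon_T(\widetilde h)\ge\min_{h\in\mathcal H}\max_i\varepsilon_i(h)+\lambda+c\min\{1,\rho_{J_*}(s)\},$$

*where $J_*$ is evaluated at $d=1$.*

## 6 Related Work

The divergence and the triangle inequalities that we use come from Blitzer et al. (2008) and Ben-David et al. (2010). Unsupervised multisource bounds in this framework include those of Zhao et al. (2017, 2018), Wen et al. (2020), and Pernes and Cardoso (2020). Bounding target risk by a supremum over a second hypothesis, as in Theorem 3.1, follows the disparity discrepancy of Zhang et al. (2019) and the disagreement bound of Rosenfeld and Garg (2023).

Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) show that adaptation to sources of unknown relevance can be impossible for excess risk. Chakraborty and Maity (2026) quantify its cost in parametric estimation. Their benchmarks differ from the divergence and joint error bound studied here.

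The closest technical precedent is Carpentier et al. (2021). They estimate the smallest of $k$ Gaussian means when at least $s\le k/2$ coordinates attain it. They obtain the rate $\log^2(k/s)/\log^{3/2}k$ by inverting Chebyshev tests, and prove it optimal by moment matching. That rate and both strategies are theirs. We add a bounded block statistic that works for all hypotheses and weights at once, the dependence on $k/d$, the saturation at $m^{-2}$, and lower bounds within the adaptation model.

Tian et al. (2017) and Vinayak et al. (2019) showed that a population of binomial parameters can be learned more accurately than its individual members. Products of Chebyshev factors appear in a recalibration problem of Li and Yang (2026). Our random code argument is a second-moment form of soft covering (Wyner, 1975).

## 7 Conclusion

The worst source in the bound of Zhao et al. (2017) can be replaced by the best mixture, at a selection cost that can be as small as $m^{-2}$ for an unknown constant fraction of relevant sources. For $s\le k/2$ the resulting remainder is optimal, apart from a $(\log\log m)^{3/2}$ factor in a narrow range of $k$. We leave open that factor, the sharp cost for $k/2<s<k$, and efficient computation.

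## Appendix A: Outline

Appendix B states the standard results we rely on. Sections C.1–C.4 prove the upper bounds, and Sections C.5–C.8 prove the lower bounds.

## Appendix B: Technical Tools

See Boucheron et al. (2013) for the empirical process results in this section.

**Lemma B.1 (Sauer).** *A class of VC dimension at most $d$ induces at most $(eN/d)^d$ labelings of $N\ge d$ points.*

**Lemma B.2 (Weighted VC inequality).** *Let $Z_1,\dots,Z_N$ be independent, let $a\in\mathbb R^N$, and let $\mathcal F$ be a binary class of VC dimension at most $d$. For $x>0$, with probability at least $1-e^{-x}$,*

$$\sup_{f\in\mathcal F}\Big|\sum_ja_j\big(f(Z_j)-\mathbb Ef(Z_j)\big)\Big|\le C\|a\|_2\sqrt{d+x}.$$

Indeed, symmetrization and Dudley's integral bound the expectation by $C\|a\|_2\sqrt d$. Here one applies the VC covering bound $(C/\epsilon)^{Cd}$ in $L_2$ of the measure with mass $a_j^2/\|a\|_2^2$ at $Z_j$. McDiarmid's inequality gives the tail. The lemma applies to the loss class of $\mathcal H$. It also applies to the disagreement class, whose VC dimension is $O(d)$ by Lemma B.1.

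**Lemma B.3 (Symmetrization with Massart's and McDiarmid's inequalities).** *Let $Z_1,\dots,Z_k$ be independent and let $\mathcal F$ consist of functions with $|f|\le M$. Suppose $(f(Z_1),\dots,f(Z_k))$ always takes at most $N$ values as $f$ varies. With probability at least $1-e^{-x}$,*

$$\sup_{f\in\mathcal F}\Big|\frac1k\sum_i\big(f(Z_i)-\mathbb Ef(Z_i)\big)\Big|\le2M\sqrt{\frac{2\log(2N)}k}+M\sqrt{\frac{2x}k}.$$

**Chebyshev polynomials.** We use $T_q(\cos z)=\cos qz$, $T_q(\cosh z)=\cosh qz$, and

$$T_q(2x-1)=2^{2q-1}\prod_{j=1}^q\Big(x-\cos^2\frac{(2j-1)\pi}{4q}\Big).$$

For $0\le z\le1$,

$$T_q(1+2z)=\cosh(2q\,\mathrm{arsinh}\sqrt z)\ge\tfrac12(1+\sqrt z)^{2q}\ge\tfrac12e^{q\sqrt z}. \tag{3}$$

**Distances.** Total variation is subadditive over products, and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. Convexity of the exponential gives $(e^{d/100}-1)/(2^d-1)\le1/(100\log2)$. Hence

$$\chi^2\le\frac{e^{d/100}-1}{2^d-1}\quad\Longrightarrow\quad\mathrm{TV}\le0.07. \tag{4}$$

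## Appendix C: Proofs

### C.1 Proof of Theorem 3.1

Let $U(h)$ denote the supremum. For any $g\in\mathcal H$,

$$\varepsilon_T(h)\le\varepsilon_T(g)+\varepsilon_T(h,g)\le\varepsilon_T(g)+R(g)+U(h)\le\varepsilon_T(g)+\max_i\varepsilon_i(g)+U(h).$$

Taking the infimum over $g$ proves the first inequality. For the second,

$$\varepsilon_T(h,g)-\tfrac12d_{\mathcal H\Delta\mathcal H}(\mathcal D_T,\mathcal D_\alpha)\le\Pr\nolimits_{\mathcal D_\alpha}(h\ne g)\le\varepsilon_\alpha(h)+\varepsilon_\alpha(g)\le\varepsilon_\alpha(h)+R(g)+\eta(\alpha).\qquad\blacksquare$$

### C.2 Proof of Theorem 3.2

Define the seminorm $W(v)=\sup_h|\sum_iv_i(\widehat\varepsilon_i(h)-\varepsilon_i(h))|$ on $\mathbb R^k$. For each set of $j$ coordinates, take a $1/2$-net of its unit sphere with at most $5^j$ points. The supremum of a seminorm on the sphere is at most twice its maximum on the net.

For each $j$ there are at most $(5ek/j)^j$ net points in total. Apply Lemma B.2 to each, with $x=\log(3/\delta)+j\log(10ek/j)$. Outside an event of probability at most $\sum_j2^{-j}\delta/3\le\delta/3$, every $j\le k$ and every $v$ with at most $j$ nonzero entries satisfy

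$$W(v)\lesssim\|v\|_2\sqrt{\frac{d_\delta+j\log(ek/j)}m}. \tag{5}$$

Write $s=s(\alpha)$, and suppose first that $s\le k/2$. Put $j=\lceil s\rceil$ and split $\alpha=v+v'$, where $v$ keeps the $j$ largest entries. Then $\|v\|_2\le s^{-1/2}$. The vector $v'$ lies in the polytope $\{z:0\le z_i\le1/j,\ \sum_iz_i\le1\}$. Its vertices have at most $j$ nonzero entries and norm at most $j^{-1/2}$. Convexity and (5) give

$$W(\alpha)\lesssim\sqrt{\frac{d_\delta}{sm}}+\sqrt{\frac{\log(ek/s)}m},$$

and $\log(ek/s)\lesssim\log(k/s)$ in this range.

For $s>k/2$, let $u$ be the uniform weight vector. By Lemma B.2, $W(u)\lesssim\sqrt{d_\delta/(km)}$ except with probability $\delta/3$. Since $\|\alpha-u\|_2^2=1/s-1/k$, inequality (5) with $j=k$ gives

$$W(\alpha)\le W(u)+W(\alpha-u)\lesssim\sqrt{\frac{d_\delta}{sm}}+\sqrt{\frac{k/s-1}m}.$$

Here $k/s-1\le2\log(k/s)$. Running the argument with $\delta/2$ in place of $\delta$ gives the stated probability and changes only $C_0$. $\blacksquare$

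### C.3 Proof of Theorem 3.3

**Lemma C.1.** *For $t\in[0,1]$, the function $u_t$ is nondecreasing and $1/5\le u_t(t)\le1$. For $t\le p\le1$,*

$$u_t(p)-u_t(t)\ge\tfrac1{30}\min\{1,\sqrt b\,(p-t)\}.$$

*Proof.* A binomial variable with at most $b$ trials has variance at most $b/4$. It is therefore within $\sqrt b$ of its mean with probability at least $3/4$. This gives $u_t(t)\ge\frac34\phi(-1)\ge\frac15$. With $Y'\sim\mathrm{Bin}(b-1,p)$,

$$u_t'(p)=b\,\mathbb E\Big[\phi\Big(\frac{Y'+1-bt}{\sqrt b}\Big)-\phi\Big(\frac{Y'-bt}{\sqrt b}\Big)\Big]\ge0.$$

If $t\le p\le t+b^{-1/2}$, both arguments lie in $[-3,3]$ with probability at least $3/4$. On that interval $\phi'\ge0.045$, so $u_t'(p)\ge\sqrt b/30$. Integrating proves the claim. $\square$

We work on the event of Theorem 3.2. There, for all $h$ and all $\beta\in\Delta_k$,

$$\varepsilon_\beta(h)-2w(\beta)\le R_{\rm lin}(h)\le\max_i\varepsilon_i(h). \tag{6}$$

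The definitions give $J\le41\max\{q,1\}$. If $q<1$, then $J$ is bounded, so $w(\alpha)\lesssim r(s(\alpha))$ and (6) proves the theorem. Assume from now on that $q\ge1$, so that $k\ge e^{20q}\bar d$.

**Step 1: concentration.** By Lemma C.1, each factor in the product defining $G_i$ has absolute value at most $5$. Thus $|G_i|\le20^q/2$. As $(h,t)$ varies, the vector $(G_i(h,t))_{i\le k}$ takes at most $N=(m^2+1)(ekm/d)^d$ values. Using $d\log(k/d)\le2\sqrt{dk}$, we get

$$\log(2N)\le5\sqrt{\bar dk},\qquad\log(3/\delta)\le2\sqrt{\bar dk}.$$

By Lemma B.3, with probability at least $1-\delta/3$,

$$\sup_{h,t}\Big|\frac1k\sum_i\big(G_i(h,t)-\mathbb EG_i(h,t)\big)\Big|\le\frac92\,20^q(\bar d/k)^{1/4}\le\frac92(20e^{-5})^q\le1. \tag{7}$$

We assume (7) as well. The rest of the argument is deterministic. Fix $h$ and write $p_i=\varepsilon_i(h)$. For each grid point $t$, independence of the blocks gives

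$$F_i(t):=\mathbb EG_i(h,t)=T_q\Big(\frac{2u_t(p_i)}{u_t(t)}-1\Big).$$

**Step 2: the upper inequality.** If $p_i\le t$, then $|F_i(t)|\le1$. By (7), every grid point $t\ge\max_ip_i$ passes the test in line 5. Hence $\widehat t(h)-m^{-2}\le\max_ip_i$. Together with (6), this gives $\widehat R(h)\le\max_ip_i$.

**Step 3: an exponential moment bound.** Put

$$\theta_i(t)=\min\{1,\sqrt b\,(p_i-t)_+\},\qquad x_i(t)=\frac q6\sqrt{\theta_i(t)}.$$

If $p_i>t$, then Lemma C.1, inequality (3) and monotonicity of $T_q$ on $[1,\infty)$ give $F_i(t)\ge\frac12e^{x_i(t)}$. If $p_i\le t$, then $x_i(t)=0$ and $F_i(t)\ge-1$. In both cases $e^{x_i(t)}\le2F_i(t)+3$.

At $t=\widehat t(h)$ the test is passed, so $\frac1k\sum_iF_i(t)\le3$ by (7). Let $\tau=\widehat R(h)+m^{-2}\ge\widehat t(h)$, and abbreviate $\theta_i=\theta_i(\tau)$ and $x_i=x_i(\tau)$. Since $x_i(t)$ is nonincreasing in $t$,

$$\sum_ie^{x_i}\le9k.$$

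Fix $\alpha$, and write $s=s(\alpha)$ and $L=\log(ek/s)$. By Cauchy–Schwarz, $\sum_i\alpha_ie^{x_i/2}\le3\sqrt{k/s}$. The function $\log^2$ is concave on $[e,\infty)$, so Jensen's inequality yields

$$\sum_i\alpha_i(1+x_i/2)^2\le\log^2\big(3e\sqrt{k/s}\big)\le(2.1L)^2.$$

As $x_i^2/4=q^2\theta_i/144$, we conclude that

$$\sum_i\alpha_i\theta_i\le640L^2/q^2. \tag{8}$$

**Step 4: removing the truncation.** We claim that

$$\varepsilon_\alpha(h)-\widehat R(h)\lesssim\sqrt{\frac{d_\delta}{sm}}+\frac{L^2}{q^{3/2}\sqrt m}. \tag{9}$$

If $L>q$, then $\sqrt L\le L^2/q^{3/2}$, and (9) follows from (6). Suppose $L\le q$. Let $O=\{i:\theta_i=1\}$ and $a=\sum_{i\in O}\alpha_i$. By (8) and $b\ge m/(2q)$,

$$a\le\frac{640L^2}{q^2},\qquad\sum_{i\notin O}\alpha_i(p_i-\tau)\le\frac{640L^2}{q^2\sqrt b}\lesssim\frac{L^2}{q^{3/2}\sqrt m}.$$

If $a>0$, let $\beta$ be the restriction of $\alpha$ to $O$, divided by $a$. Then $s(\beta)\ge a^2s$. Since $\tau\ge R_{\rm lin}(h)$, inequality (6) gives

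$$\sum_{i\in O}\alpha_i(p_i-\tau)\le2a\,w(\beta)\le2C_0\left(\sqrt{\frac{d_\delta}{sm}}+a\sqrt{\frac{L+2\log(1/a)}m}\right).$$

If $a\ge q^{-4}$, then $a\sqrt{L+2\log(1/a)}\le3a\sqrt q\lesssim L^2/q^{3/2}$. If $a<q^{-4}$, the same quantity is at most $a\sqrt q+\sqrt{2a}\le3q^{-2}$. Finally, $\tau-\widehat R(h)=m^{-2}\le L^2/(q^{3/2}\sqrt m)$ because $q\le m$. Adding these estimates proves (9).

Take the smaller of the two bounds on $\varepsilon_\alpha(h)-\widehat R(h)$ given by (6) and (9), and use $J\le41q$. This proves the theorem. $\blacksquare$

### C.4 Proofs of Theorem 3.4 and the Corollaries

By Lemma B.2, for $C_0$ large enough, with probability at least $1-\delta/3$,

$$\sup_{h,g}|\widehat\varepsilon_T(h,g)-\varepsilon_T(h,g)|\le C_0\sqrt{d_\delta/n}.$$

Let $U(h)=\sup_g\{\varepsilon_T(h,g)-\widehat R(g)\}$. Then $U(h)\le\widehat B(h)\le U(h)+2C_0\sqrt{d_\delta/n}$. On the event of Theorem 3.3, Theorem 3.1 applies with $R=\widehat R$ and $\eta(\alpha)=Cr(s(\alpha))$. This proves Theorem 3.4.

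For Corollary 3.1, restrict (2) to the vertices of $\Delta_k$ and note that $r(1)\lesssim\sqrt{(d+\log(k/\delta))/m}$. By Lemma B.2 and a union bound, except with probability $\delta$, all source risks and all $k$ divergences differ from their empirical versions by at most the same order.

For Corollary 4.1, the triangle inequalities in C.1 give

$$\varepsilon_T(\widehat h)\le\varepsilon_\alpha(\widehat h)+\tfrac12d_{\mathcal H\Delta\mathcal H}(\mathcal D_T,\mathcal D_\alpha)+\lambda_\alpha$$

for every target and every $\alpha$. The event of Theorem 3.3 does not involve the target. On it, every $h$ satisfies

$$\varepsilon_\alpha(\widehat h)-Cr(s(\alpha))\le\widehat R(\widehat h)\le\widehat R(h)\le\max_i\varepsilon_i(h).\qquad\blacksquare$$

### C.5 A Moment Matching Lemma

**Lemma C.2.** *Let $1\le K\le m$ be an integer and $0<\kappa\le K$. Set*

$$\omega=\tfrac1{10}\sqrt{K/m},\qquad\gamma=\omega\big(\cosh(\kappa/K)-1\big)\in\Big[\frac{\omega\kappa^2}{2K^2},\ \omega\Big].$$

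*There are finitely supported probability measures $\mu_0$ on $[-2\omega,0]$ and $\mu_1$ on $[-2\omega,\gamma]$ with the following properties.*

1. *Both $\mu_0(\{0\})$ and $\mu_1(\{\gamma\})$ are at least $e^{-\kappa}$.*
2. *Let $P_a$ be the law of $m$ signs that, given $\theta\sim\mu_a$, are i.i.d. with mean $\theta$. Then $\mathrm{TV}(P_0,P_1)\le e^{-K}$, and $P_0=P_1$ if $K=m$.*

*Proof.* Put $z_j=\cos(j\pi/K)$ for $0\le j\le K$, and $z_*=\cosh(\kappa/K)>1$. By Lagrange interpolation, every polynomial $p$ of degree at most $K$ satisfies

$$p(z_*)=\sum_jc_jp(z_j),\qquad c_j=\prod_{i\ne j}\frac{z_*-z_i}{z_j-z_i}.$$

The sign of $c_j$ is $(-1)^j$, and $c_0\ge1$. Taking $p=1$ and $p=T_K$ gives $\sum_jc_j=1$ and $\sum_j|c_j|=\cosh\kappa$. Hence the measures

$$\sum_{j\text{ even}}c_j\delta_{z_j}\qquad\text{and}\qquad\delta_{z_*}+\sum_{j\text{ odd}}|c_j|\delta_{z_j}$$

have the same moments up to order $K$, and both have mass $\cosh^2(\kappa/2)\le e^\kappa$. Normalize them and apply the map $z\mapsto\omega(z-1)$ to obtain $\mu_0$ and $\mu_1$. This proves the first property.

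Relative to the uniform law, $P_a$ has density $\sum_{A\subseteq[m]}\mathbb E_{\mu_a}[\theta^{|A|}]\prod_{i\in A}y_i$. Cauchy–Schwarz and Parseval's identity give

$$4\,\mathrm{TV}(P_0,P_1)^2\le4\sum_{j=K+1}^m\binom mj(2\omega)^{2j}\le4\sum_{j>K}(e/25)^j\le4e^{-2K}.$$

The first sum is empty if $K=m$. $\square$

### C.6 Proof of Theorem 5.1

In all the constructions below, $h_0\equiv0$ and every source label is $0$. Thus $\varepsilon_\alpha(h_0)=0$.

**Step 1: the estimation terms.** Let $\mathcal X=\mathbb F_2^d$ and let $\mathcal H$ consist of the $2^d$ parities $g_v(x)=\langle v,x\rangle$. In the base instance, the target and the first $s$ sources are uniform, and the other sources are point masses at $0$. Uniform weights on the first $s$ sources have divergence zero from the target.

Consider two families of alternatives indexed by $v\ne0$. In both, the target is labeled by $g_v$, only $N$ observations change their law, and $\zeta=\frac1{10}\min\{1,\sqrt{d/N}\}$.

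- The first $s$ sources have density $1-\zeta(2g_v-1)$ relative to the uniform law. Here $N=sm$, $\varepsilon_T(h_0)=1/2$ and $\lambda\le(1-\zeta)/2$.
- The target has density $1+\zeta(2g_v-1)$. Here $N=n$, $\varepsilon_T(h_0)=(1+\zeta)/2$ and $\lambda\le1/2$.

Under every alternative, validity forces $B(h_0)\ge\zeta/2$ with probability at least $0.9$. By orthogonality of parities, the uniform mixture over $v$ has $\chi^2$-divergence $((1+\zeta^2)^N-1)/(2^d-1)$ from the base law. By (4), $B(h_0)\ge\zeta/2$ with probability at least $0.83$ in the base instance. This gives gaps of order $\min\{1,\sqrt{d/(sm)}\}$ and $\min\{1,\sqrt{d/n}\}$.

**Step 2: parameters for the selection term.** Let $M=160d$ and $\ell=\lfloor k/M\rfloor$. If $\ell$ is below a universal constant, then $\rho_{J_*}(s)\le\sqrt{k/(sm)}\lesssim\sqrt{d/(sm)}$, and Step 1 suffices. We may therefore assume that $\ell$ is large. Apply Lemma C.2 with

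$$K=\min\{m,\lceil2\log\ell\rceil\},\qquad\kappa=\tfrac1{10}\min\{L,K\},\qquad L=\log(ek/s).$$

Then $\mathrm{TV}(P_0,P_1)\le\ell^{-2}$. Since $L\ge1+\log2$ and $K\le2\log\ell+1$,

$$\pi_0:=\mu_0(\{0\})\,\mu_1(\{\gamma\})\ge e^{-2\kappa}\ge\max\{1.4\,s/k,\ \ell^{-1/2}\}. \tag{10}$$

We also have

$$\min\{1,\rho_{J_*}(s)\}\lesssim\gamma+\min\{1,\sqrt{d/(sm)}\}. \tag{11}$$

There are three cases to check.

- If $L\le K$, then $\gamma\gtrsim L^2/(K^{3/2}\sqrt m)$, and $K\le3J_*$.
- If $L>K=m$, then $\gamma\gtrsim1$.
- If $L>K$ and $K<m$, then $\gamma\gtrsim\sqrt{\log\ell/m}$, while $\log(k/s)\le\log(320\ell)+d/s$.

It now suffices to produce a gap of $\gamma/8$. The theorem then follows from (11) by choosing the construction with the largest of the three gaps.

**Step 3: the domains.** Let $\mathcal X=\{o\}\cup([M]\times\{\pm1\}^2)$. For $v\in\{1,2\}^M$, define $g_v(o)=0$ and $g_v(j,y)=\mathbb I(y_{v_j}=1)$. The class $\mathcal H$ consists of $h_0$ and the $g_v$ for $v$ in a list $\mathcal C$ of $2^d-1$ words, chosen in Step 4. Since $|\mathcal H|\le2^d$, its VC dimension is at most $d$.

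Under the target, $j$ is uniform on $[M]$, and independently $y$ has density $1+\gamma(y_1+y_2)/2$ relative to the uniform law.

Form $M$ groups of $\ell$ sources, and let any remaining sources be point masses at $o$. Given a hidden word $\sigma\in\{1,2\}^M$, draw the sources independently as follows. A source in group $j$ is supported on $\{j\}\times\{\pm1\}^2$ and has independent coordinates $y_1,y_2$. The mean of $y_{\sigma_j}$ is drawn from $\mu_0$, and the other mean is drawn independently from $\mu_1$. Call the source *good* if these means are $0$ and $\gamma$. This has probability $\pi_0$.

Suppose $\sigma\in\mathcal C$ and the target is labeled by $g_\sigma$. Every source has $\varepsilon_i(g_\sigma)\le1/2$, so $\lambda\le1/2$. Also $\varepsilon_T(h_0)=1/2+\gamma/4$. By validity,

$$\Pr\big(B(h_0)\ge\gamma/4\big)\ge0.9\qquad\text{for each }\sigma\in\mathcal C. \tag{12}$$

**Step 4: choosing the list.** Let $Q_a$ be the law of the data from one group when its hidden letter is $a$, averaged over the source means. Put $Q=(Q_1+Q_2)/2$. Each source contributes two independent sign sequences with laws $P_0$ and $P_1$. Hence

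$$\chi^2(Q_a\|Q)=\sum\frac{(Q_1-Q_2)^2}{2(Q_1+Q_2)}\le\mathrm{TV}(Q_1,Q_2)\le2/\ell.$$

For $\sigma$ uniform on $\{1,2\}^M$, the source data have law $Q^{\otimes M}$. Let $\Lambda_v$ be the density of $\bigotimes_jQ_{v_j}$ relative to this law. Its average over all $v$ is identically $1$. If the words of $\mathcal C$ are drawn independently and uniformly, then

$$\mathbb E_{\mathcal C}\,\mathbb E_{Q^{\otimes M}}\Big(\frac1{2^d-1}\sum_{v\in\mathcal C}\Lambda_v-1\Big)^2\le\frac{(1+2/\ell)^M-1}{2^d-1}\le\frac{e^{d/100}-1}{2^d-1}$$

for $\ell\ge32000$. Fix a list for which the inner expectation obeys this bound. This choice does not depend on $B$.

The law of the target sample depends neither on $\sigma$ nor on the target labels. By (4) and (12), for $\sigma$ uniform on $\{1,2\}^M$ and any target labeling,

$$\Pr\big(B(h_0)\ge\gamma/4\big)\ge0.83. \tag{13}$$

**Step 5: a mixture close to the target.** Keep $\sigma$ uniform. Call a group *full* if it has at least $0.8\pi_0\ell$ good sources. By (10) and $M\ell\ge0.9k$, this threshold is at least $s/M$. By Chebyshev's inequality, a group fails to be full with probability at most $25/(\pi_0\ell)\le25/\sqrt\ell$. By Markov's inequality, with probability at least $0.95$, the fraction of such groups is at most $500/\sqrt\ell$.

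Give each group total weight $1/M$. Spread this weight uniformly over the good sources if the group is full, and over all its sources otherwise. Every $\alpha_i$ is then at most $1/s$, so $s(\alpha)\ge s$.

Let $\mathcal D^\circ$ be the mixture that would result if all groups were full. Any source in a group is within $3\omega$ in total variation of the good distribution for that group. On the event above,

$$\mathrm{TV}(\mathcal D_\alpha,\mathcal D^\circ)\le1500\,\omega/\sqrt\ell\le\gamma/16.$$

The last inequality holds for $\ell$ above a universal constant, because $\gamma\ge\omega/(200K^2)$ and $K\le2\log\ell+1$.

Under both $\mathcal D^\circ$ and $\mathcal D_T$, the index $j$ is uniform and $\Pr(y_1\ne y_2\mid j)=1/2$. The two distributions therefore agree on every set $\{g_v\ne g_{v'}\}$. On the sets $\{g_v\ne h_0\}$,

$$\big|\Pr\nolimits_{\mathcal D^\circ}(g_v=1)-\Pr\nolimits_{\mathcal D_T}(g_v=1)\big|=\frac\gamma2\left|\frac{|\{j:v_j\ne\sigma_j\}|}M-\frac12\right|.$$

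By Hoeffding's inequality, this is at most $\gamma/16$ for all $v\in\mathcal C$, except with probability at most $2^{d+1}e^{-M/32}\le0.03$. Thus $\frac12d_{\mathcal H\Delta\mathcal H}(\mathcal D_T,\mathcal D_\alpha)\le\gamma/8$ with probability at least $0.92$ over the domains.

By (13), this event and $B(h_0)\ge\gamma/4$ occur together with probability at least $3/4$. Hence some fixed realization of the domains satisfies the divergence bound and has $\Pr(B(h_0)\ge\gamma/4)\ge3/4$. This is the required gap of $\gamma/8$. $\blacksquare$

### C.7 Proof of Proposition 5.1

Let $\mathcal X=\{0,1\}$, $h_0\equiv0$ and $h_1(x)=x$. All sources are uniform with label $0$. Let $\widehat p_i$ be the observed frequency of $x=1$ in source $i$, and put $\xi=\mathbb E|\widehat p_1-1/2|\le1/2$. The inequality $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$ gives $\xi\ge1/\sqrt{12m}$.

Let the target have $\Pr(x=1)=1/2+\xi$ and labeling function $h_1$. Then $\varepsilon_T(h_0)-\lambda\ge\xi$, and all empirical source risks of $h_0$ vanish.

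Choose $\alpha_i\propto1+\operatorname{sgn}(\widehat p_i-1/2)$. By the law of large numbers, as $k\to\infty$, the sum $\sum_i\alpha_i\widehat p_i$ tends to $1/2+\xi$, and $k\|\alpha\|_2^2$ tends to a limit of at most $2$. Thus, as $k,n\to\infty$, the empirical divergence tends to zero in probability, and $s(\alpha)\ge k/3$ with probability tending to one. The assumed bound forces $\psi(k/3)\ge\xi-o(1)$, which eventually exceeds $1/(4\sqrt m)$. $\blacksquare$

### C.8 Proof of Proposition 5.2

Use the parameters of Step 2 in C.6 with $\ell=k$. Then (10) holds. Also $L\le\lceil2\log k\rceil$, so only the first two cases after (11) arise, and $\gamma\gtrsim\min\{1,\rho_{J_*}(s)\}$.

Let $\mathcal X=\{1,2\}\times\{\pm1\}$ and $h_a(z,y)=\mathbb I(z=a,\ y=1)$ for $a=1,2$. In every domain $z$ is uniform, and all source labels are $0$. Under the target, $y$ is independent of $z$ and has mean $\gamma/2$.

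In scenario $a$, the target is labeled by $h_a$. Independently for each source, the mean of $y$ given $z=a$ is drawn from $\mu_0$, and the other conditional mean is drawn independently from $\mu_1$. Then

$$\max_i\varepsilon_i(h_a)\le\tfrac14,\qquad\lambda\le\tfrac14,\qquad\varepsilon_T(h_{3-a})=\tfrac12+\tfrac\gamma4.$$

The only nonempty disagreement set is $\{y=1\}$. A source with means $0$ and $\gamma$ gives it probability $1/2+\gamma/4$, as does the target. By (10) and Chebyshev's inequality, there are at least $s$ such sources with probability at least $1-25/\sqrt k$. Uniform weights on them have $s(\alpha)\ge s$ and divergence zero.

Each source sample can be generated from two independent sign sequences with laws $P_0$ and $P_1$, together with independent uniform indices $z$. The data laws of the two scenarios are therefore within $2k\cdot k^{-2}$ in total variation. In one scenario $a$, the learner outputs $h_{3-a}$ with probability at least $1/2-1/k$.

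Consequently, some realization of the domains has the required weights and makes the learner err with probability at least $1/2-1/k-25/\sqrt k\ge1/3$. When it errs, its target risk exceeds $\min_h\max_i\varepsilon_i(h)+\lambda$ by at least $\gamma/4$. $\blacksquare$
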